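\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}
\usepackage{enumerate}

\newcommand*{\kw}[1]{\mathop{\textup{\textbf{#1}}}}
\newcommand{\summary}[1]{\textrm{\textbf{\textup{#1}}}}
\newcommand{\bigO}{\mathop{\mathrm{O}}\nolimits}
\newcommand*{\Nset}{\mathbb{N}}
\newcommand*{\Zset}{\mathbb{Z}}
\newcommand*{\Rset}{\mathbb{R}}
\newcommand*{\Kset}{\mathbb{K}}
\newcommand*{\Safe}{\mathrm{Safe}}
\newcommand*{\fold}{\mathop{\mathrm{fold}}\nolimits}
\newcommand*{\avg}{\mathop{\mathrm{avg}}\nolimits}
\newcommand*{\bari}{\overline{\imath}}
\newcommand*{\barj}{\overline{\jmath}}
\newcommand{\defeq}{\mathrel{\mathord{:}\mathord{=}}}
\renewcommand{\emptyset}{\mathord{\varnothing}}
\spnewtheorem*{delayedproof}{Proof}{\bfseries}{\rmfamily}

\begin{document}

\title{The Complexity of Optimal Invariants\\
       for Octagonal and Other Template Constraints}
\author{Claude}
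\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Intervals, zones and octagons are instances of \emph{template} abstract
domains. In each such domain a program has a strongest inductive invariant,
and the known algorithms that compute it take exponential time in general.
In this paper we classify, for every fixed template, the problem of deciding
whether this invariant proves a location unreachable. For real-valued
programs made of template guards and translations, with constants in binary,
the problem is in P if the linear forms of the template are independent;
it is polynomial-time equivalent to mean-payoff games if they are dependent
and their minimal dependent sets are disjoint triples; and it is NP-complete
otherwise. The last case includes octagons on two variables and zones on
three. It also holds over the integers, and for programs with no assignments.
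We then show that integrality, which does not change the asymptotic cost of
octagonal closure, does change the cost of invariants. For a single loop with
a conjunctive octagonal body and any number of variables, the strongest
octagonal invariant is computable in polynomial time over the reals, whereas
over the integers it is NP-complete to decide whether it bounds a given form.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\emph{Template constraints} ---that is, bounds on linear forms drawn from a
finite set chosen in advance--- underlie many of the numerical abstract
domains used in program verification \cite{CousotC77,SankaranarayananSM05}.
The forms $x_i$ give the domain of \emph{intervals}; adding the forms
$x_i - x_j$ gives \emph{zones} \cite{Mine01}; adding also $x_i + x_j$ gives
\emph{octagons} \cite{Mine06}. Zones and octagons owe their success to the
low cost of closure by entailment, which is $\bigO(n^3)$ for $n$ variables.
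Bagnara, Hill and Zaffanella \cite{BagnaraHZ08} proved that this bound also
holds for the \emph{tight} closure of integer octagonal constraints.
Thus, as far as a single closure is concerned, neither the sums nor the
integrality of the variables have any asymptotic cost.

For a static analyzer, however, closure is only a step towards an
\emph{inductive invariant}. Every program has a strongest such invariant in
a given template domain: it is the least fixpoint of the best abstract
transformers, and it determines exactly what the domain is able to prove.
Analyzers normally settle for a weaker invariant, obtained by widening.
The question we address is whether this loss of precision can be avoided
at polynomial cost.

In 2005, Su and Wagner gave a polynomial algorithm for interval analysis
when intervals are only intersected with constants
\cite{SuW05} (see also \cite{GawlitzaLRSSW09}).
In the same year Costan et al.\ brought policy iteration from game theory
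into static analysis \cite{CostanGGMP05}. In 2007, Gawlitza and Seidl showed
that a form of strategy iteration computes the strongest invariant for
intervals and for arbitrary templates over the rationals
\cite{GawlitzaS07a,GawlitzaS07b,GawlitzaS11}; Monniaux and Seidl have recently
revisited this method and its application to octagons \cite{MonniauxS26}.
The bound on the number of iterations is exponential. As for lower bounds,
precise interval analysis is at least as hard as parity games
\cite{GawlitzaS08}. Gawlitza and Monniaux proved completeness for the second
level of the polynomial hierarchy when one edge of the program may succinctly
describe exponentially many paths \cite{GawlitzaM12}. For explicitly given
programs, as far as we know, it has remained open whether optimal analysis in
the classical domains is any harder than solving games. This question has
gained weight with the announcement of a quasi-polynomial algorithm for
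mean-payoff games, including stochastic ones \cite{OpenAI26}.

In this paper we answer it for every fixed template. We consider real-valued
programs made of template guards and translations, with constants in binary,
and ask whether the strongest invariant is empty at a given location.
Theorem~\ref{thm:trichotomy} shows that this problem is in P for templates
that are intervals up to a change of coordinates, is equivalent to mean-payoff
games for the other products of intervals and two-variable zones, and is
NP-complete for \emph{all} remaining templates. In the last case the result
holds over the integers too, and the programs need no assignments. For such
programs the exact reachability problem is in P, so that the hardness is
created by the abstraction itself. Moreover, it is NP-hard even to tell
whether a best bound is $0$ or $+\infty$.

Our second result isolates the price of tight closure. For a single loop with
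a conjunctive octagonal body and an unrestricted number of variables, the
strongest octagonal invariant is computable in polynomial time over the reals,
but over the integers it is NP-complete to decide whether it bounds a given
form (Theorem~\ref{thm:loops}).

Some of the ideas we use come from elsewhere. Etessami et al.\
\cite{EtessamiPRY20} observed that the least fixpoint of a monotone function
given by a Boolean circuit is NP-hard to compute, since the function can step
through all truth assignments until it meets a satisfying one. Our task is to
obtain this behavior from the few monotone operations that an abstract domain
provides. For this we use iterated tent maps, a familiar device in the study
of neural networks \cite{Telgarsky16}, together with the usual dual-rail
encoding of negation. Earlier NP-hardness results for fixpoints of integer
bounds \cite{BordeauxKNV11,Lagarias85} rely on rounding with arbitrary
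divisors, which the domains considered here do not offer. The polynomial half
of Theorem~\ref{thm:loops} is an instance of the method of
\cite{GawlitzaS07b}.

In Section~\ref{sec:preliminaries} we fix the terminology and establish
membership in NP. In Section~\ref{sec:bound-systems} we study systems of
inequalities between bounds. In Section~\ref{sec:templates} we use them to
classify all templates, and in Section~\ref{sec:loops} we turn to integer
octagonal loops. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

Let $\Kset$ be either $\Rset$ or $\Zset$, and let $x = (x_1, \ldots, x_n)$
range over $\Kset^n$. A \emph{template} $T$ is a finite non-empty set of
non-zero rational linear forms in $x$, no two of which are proportional.
A \emph{direction} of $T$ is a non-zero rational multiple, of either sign,
of a member of $T$. We write
$H_s(a) \defeq \{\, x \in \Kset^n \mid s(x) \leq a \,\}$, where
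$a \in \Rset \cup \{+\infty\}$. A \emph{shape} is an intersection of sets
$H_s(a)$ where each $s$ is a direction. In particular, $\emptyset$ and
$\Kset^n$ are shapes, and shapes are closed under arbitrary intersections.
Two directions $s_1$, $s_2$ are \emph{adjacent} if they are linearly
independent and no direction equals $\alpha s_1 + \beta s_2$ with
$\alpha, \beta > 0$. In a plane spanned by two members of $T$, every direction
has an adjacent one, namely the next in angular order.

A \emph{program} is a finite directed multigraph whose nodes are called
\emph{locations}. It has an entry location $v_0$, and each edge is labeled by
a conjunction $R(x, x')$ of rational linear inequalities. A \emph{guard} has
the form $G(x) \wedge x' = x$, and a \emph{translation} has the form
$x' = x + d$ with $d \in \Zset^n$. A \emph{$T$-program} has only translations
and guards in which $G$ is a conjunction of inequalities $s(x) \leq c$, with
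$s$ a direction of $T$. All numbers are written in binary.

\begin{definition}
\label{def:invariant}
\summary{(Invariant.)}
An \emph{invariant} of a program over $\Kset$ is a map $I$ from locations to
shapes such that $I(v_0) = \Kset^n$ and, for each edge from $v$ to $v'$
labeled by $R$,
\[
  \forall x \in I(v) : \forall x' \in \Kset^n :
    R(x, x') \implies x' \in I(v').
\]
The \emph{best invariant} $I^\star$ is the pointwise intersection of all
invariants. The problem $\Safe(T, \Kset)$ asks, given a $T$-program and a
location $v$, whether $I^\star(v) = \emptyset$.
\end{definition}
The map $I^\star$ is itself an invariant, so that $\Safe(T, \Kset)$ asks
whether \emph{some} invariant is empty at $v$. Note that intersecting a real
invariant with $\Zset^n$ gives an integer invariant.

The following lemma describes the information that is lost when a shape is
joined with a cone.

\begin{lemma}
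\label{lem:cone}
Let $s_1, \ldots, s_k$ be rational linear forms. If a shape contains all the
integer points $x$ with $s_1(x) \leq 0$, \dots, $s_k(x) \leq 0$, then it is an
intersection of sets $H_s(a)$ where $a \geq 0$ and the direction $s$ is a
non-negative combination of $s_1, \ldots, s_k$.
\end{lemma}
\begin{proof}
If $s$ is not such a combination then, by Farkas' lemma, the cone has an
integer point $x$ with $s(x) > 0$. Its multiples show that $s$ is unbounded on
the shape. Also, the shape contains the origin.
\qed
\end{proof}

We next recall the tight closure theorem of \cite{BagnaraHZ08}
(see also \cite{JaffarMSY94,LahiriM05,Mine06}). Let $i$ and $j$ range over the
signed variables $\pm x_1, \ldots, \pm x_n$ and let $\bari \defeq -i$.
A system of octagonal constraints is encoded by letting
$w(i,j) = w(\barj, \bari)$ be its bound on $i - j$, or $+\infty$ if there is
none, with $w(i,i) = 0$.

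\begin{theorem}
\label{thm:tight-closure}
Let $w$ be integral and let $w^\star$ be the result of applying the
Floyd-Warshall algorithm to $w$. The system has an integer solution if and
only if $w^\star(i,i) \geq 0$ and
$\lfloor w^\star(i,\bari)/2 \rfloor + \lfloor w^\star(\bari,i)/2 \rfloor
\geq 0$ for all $i$. In that case the supremum of $i - j$ over the integer
solutions is
\[
  \min \biggl\{
    w^\star(i,j),
    \Bigl\lfloor \frac{w^\star(i,\bari)}{2} \Bigr\rfloor
      + \Bigl\lfloor \frac{w^\star(\barj,j)}{2} \Bigr\rfloor
  \biggr\}.
\]
The same holds over the reals if the rounding is omitted.
\end{theorem}

A program is \emph{octagonal} if each label is a conjunction of octagonal
constraints over $x$ and $x'$. Its invariants are always taken in the octagon
template.

\begin{lemma}
\label{lem:np}
The questions whether $I^\star(v) = \emptyset$ and whether a given direction
is bounded above on $I^\star(v)$ are in NP, over both $\Rset$ and $\Zset$,
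in each of the following settings:
\begin{enumerate}[(i)]
\item $T$ is fixed, and the edges are translations or guards whose linear forms
come from a fixed finite set, up to scaling;
\item the program is octagonal and $n$ is part of the input.
\end{enumerate}
\end{lemma}
\begin{proof}
Guess the locations where the invariant is declared empty and, at the others,
which bounds are finite; check that the guess gives a positive answer to the
question. The finite bounds are then unknowns. Over $\Zset$ we may take all
forms, bounds and constants to be integral.

In setting~(i), the condition imposed by an edge is one of finitely many
first-order formulas of linear arithmetic over $\Kset$, applied to the
unknowns at its ends and to its constants. Each of these formulas can be
replaced in advance by a quantifier-free one, with congruences if
$\Kset = \Zset$. In setting~(ii), Theorem~\ref{thm:tight-closure}, applied to
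the $2n$ variables $x, x'$, expresses the condition by comparisons between the
results of $\bigO(n^3)$ additions, minima and halvings. The guess determines
which of these results are infinite, and we introduce a new unknown for each
of the others. In both settings we obtain an existential formula of linear
arithmetic of polynomial size. The satisfiability of such formulas is in NP
\cite{Schrijver86}.
\qed
\end{proof}

\section{Bound Systems}
\label{sec:bound-systems}

The bounds of an invariant are related by monotone inequalities.
We first study these on their own.

\begin{definition}
\label{def:bound-system}
\summary{(Bound system.)}
Let $\gamma \geq 2$ be a rational number. A \emph{bound system} is a finite
set of inequalities, between unknowns ranging over $[0, +\infty]$, of the
forms
\begin{align}
\label{rule:shift}
  y &\geq y' + c, \qquad \text{where } c \in \Zset; \\
\label{rule:min}
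  y &\geq \min \{ y', y'' \}; \\
\label{rule:scale}
  y &\geq \gamma y'.
\end{align}
The system is \emph{additive} if it has no inequality of
form~\eqref{rule:scale}. A \emph{rounded solution} is an assignment of values
in $\Nset \cup \{+\infty\}$ that satisfies the system when each
inequality~\eqref{rule:scale} is replaced by
$y \geq \lfloor \gamma y' \rfloor$.
\end{definition}
Every bound system has a least solution, which is integral if the system is
additive. A maximum is expressed by two inequalities~\eqref{rule:shift} with
$c = 0$. An unknown that occurs on no left-hand side plays the role of the
constant $0$; from it we obtain the other non-negative constants, while
$y \geq y + 1$ expresses $+\infty$.

We need two known facts about additive systems.
\begin{enumerate}[(F1)]
\item
The least solution of an additive system is the vector of minimal initial
credits of an energy game. Computing it, and deciding whether a given unknown
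is at most a given $M$ in it, are both polynomial-time Turing equivalent to
deciding the winner of a mean-payoff game \cite{BouyerFLMS08,BrimCDGR11}.
\item
If every minimum has a constant as one of its arguments, the least solution is
computable in polynomial time \cite{GawlitzaLRSSW09,SuW05}.
\end{enumerate}

The following theorem shows that one inequality of form~\eqref{rule:scale} is
enough to leave the world of games.

\begin{theorem}
\label{thm:one-scaling}
Fix a rational $\gamma \geq 2$. From a formula $\varphi$ in conjunctive normal
form one can compute, in polynomial time, an integer $M$ and a bound system
with a distinguished unknown $u$ and only one inequality of
form~\eqref{rule:scale}, such that:
\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, the system has a solution with $u \leq M$;
\item otherwise, every rounded solution has $u \geq M + 1$.
\end{enumerate}
If $\gamma = 2$, the number of inequalities is linear in the size of
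$\varphi$.
\end{theorem}

For $\gamma = 2$ these systems are special cases of the integer and rational
equation systems of \cite{GawlitzaS07a,GawlitzaS07b}, whose least solutions
are therefore NP-hard to compute.

The proof uses \emph{min-max circuits}. These are acyclic circuits built from
inputs, the constant $0$, minima, maxima and additions of integer constants,
so that every gate is a monotone function of the inputs. The basic component,
for an integer $c \geq 0$, is
\[
  \fold_c(p, q) \defeq \bigl( \min\{p, q + c\}, \max\{q, p - c\} \bigr).
\]
This is $(p, q)$ if $p - q \leq c$, and $(q + c, p - c)$ otherwise. Hence:
\begin{equation}
\label{eq:fold}
  \text{$\fold_c$ preserves $p + q$ and maps $d = p - q$ to
        $\min\{d, 2c - d\}$.}
\end{equation}
Also, both outputs lie between the two inputs. Informally, a monotone operation
on a pair acts as a tent map on its difference. A first consequence is that
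min-max circuits can divide.

\begin{lemma}
\label{lem:divide}
Given a rational $\theta \in (0, 1]$ and $J \geq 1$, one can construct a
min-max circuit with $\bigO(J^2)$ gates and constants of $\bigO(J)$ bits whose
output $D$ satisfies $D \geq 0$ and $|D - \theta y| \leq 1$ for every input
$y \in [0, 2^J]$. On such inputs, constants are only added to non-negative
values.
\end{lemma}
\begin{proof}
Let $p, q \in [0, 2^J]$. Start from $(\max\{p,q\}, \min\{p,q\})$ and apply
$\fold_c$ for $c = 2^{J-1}, \ldots, 2, 1$. By~\eqref{eq:fold}, the difference
lies in $[0, c]$ after $\fold_c$. The first component of the final pair,
denoted by $\avg(p,q)$, therefore lies in $[0, 2^J]$ and satisfies
\[
  0 \leq \avg(p,q) - \frac{p + q}{2} \leq \frac{1}{2}.
\]
Choose $b_1, \ldots, b_J \in \{0, 1\}$ such that
$\theta' \defeq \sum_j b_j 2^{-j}$ satisfies
$0 \leq \theta - \theta' \leq 2^{-J}$. Let $D_{J+1} \defeq 0$ and
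$D_j \defeq \avg(b_j y, D_{j+1})$, and let $D \defeq D_1$. Then
$0 \leq D - \theta' y \leq 1$ and $0 \leq \theta y - \theta' y \leq 1$.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:one-scaling}]
Let $\varphi$ have variables $\beta_1, \ldots, \beta_k$; we may assume that
its clauses are non-empty and that there is at least one. Let
$B_i \defeq 2^{i+3}$ and $M \defeq B_k$. We build a min-max circuit $f$ with
input $y$.

The first stage computes $D$ by Lemma~\ref{lem:divide}, with
$\theta = 2/\gamma$ and the least $J$ such that $2^J \geq \gamma M + 1$.
If $\gamma = 2$ we simply take $D \defeq y$. In either case,
\begin{equation}
\label{eq:doubling}
  u \in [0, M], \quad y \geq 0, \quad |y - \gamma u| \leq 1
    \quad\implies\quad |D - 2u| \leq 2.
\end{equation}
The second stage computes $(p_k, q_k) \defeq (D, 0)$ and
$(p_{i-1}, q_{i-1}) \defeq \fold_{B_i}(p_i, q_i)$. Write
$d_i \defeq p_i - q_i$ and $z_i \defeq (d_i - B_i)/2$; these two quantities
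are not computed by the circuit. As $p_i + q_i = D$, the gates
\begin{align*}
  \sigma(\beta_i) &\defeq q_i + (2 + B_i/2) = D/2 + 2 - z_i, \\
  \sigma(\neg\beta_i) &\defeq p_i + (2 - B_i/2) = D/2 + 2 + z_i
\end{align*}
carry $z_i$ with both signs. The output is
\[
  f(y) \defeq \max_{C} \, \min_{\ell \in C} \sigma(\ell),
\]
where $C$ ranges over the clauses of $\varphi$. The bound system has an unknown
for each gate, which is required to be at least the result of the gate's
operation on the unknowns of its arguments. It also has the inequality
$y \geq \gamma u$, and an inequality requiring $u$ to be at least the output
unknown. The claims on its size are immediate.

Suppose first that $\varphi$ is unsatisfiable and that some rounded solution
has $u \leq M$. Evaluate the circuit at
$y_0 \defeq \lfloor \gamma u \rfloor$. By monotonicity each unknown is at
least the value of its gate, so that $u \geq f(y_0)$. Consider the truth
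assignment that makes $\beta_i$ true if and only if $z_i > 0$. It falsifies
some clause, and each literal $\ell$ of that clause has
$\sigma(\ell) \geq D/2 + 2$. By~\eqref{eq:doubling} we obtain
$f(y_0) \geq u + 1$, a contradiction.

Secondly, suppose that we are given a satisfying assignment. Let
$d^*_0 \defeq 8$, and let $d^*_i \defeq 2B_i - d^*_{i-1}$ if $\beta_i$ is true
and $d^*_i \defeq d^*_{i-1}$ otherwise. By induction,
$8 \leq d^*_{i-1} \leq B_i - 8$. Hence
$d^*_{i-1} = \min\{d^*_i, 2B_i - d^*_i\}$, and $d^*_i \geq B_i + 8$ or
$d^*_i \leq B_i - 8$ according to whether $\beta_i$ is true or false.
Let $u \defeq d^*_k/2 \leq M$ and evaluate the circuit at $y \defeq \gamma u$.
By~\eqref{eq:doubling}, $|d_k - d^*_k| \leq 2$. The map in~\eqref{eq:fold} is
$1$-Lipschitz, so $|d_i - d^*_i| \leq 2$ for all $i$. Thus $z_i \geq 3$ if
$\beta_i$ is true, and $z_i \leq -3$ otherwise. Every true literal $\ell$ has
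$\sigma(\ell) \leq D/2 - 1 \leq u$, and therefore $f(y) \leq u$.
Now give each unknown the positive part of the value of its gate. Taking
positive parts commutes with minima and maxima, and constants are only added
to non-negative values, so this is a solution.
\qed
\end{delayedproof}

\section{Template Invariants}
\label{sec:templates}

We now show that the complexity of the best invariant is determined by the
linear dependencies in the template. As no two members of a template are
proportional, each of its minimal dependent subsets has at least three members.

\begin{definition}
\label{def:template-classes}
\summary{(Free, triangular and rich templates.)}
A template is \emph{free} if it is linearly independent. It is
\emph{triangular} if it is dependent and its minimal dependent subsets are
pairwise disjoint and have three members each. Otherwise it is \emph{rich}.
\end{definition}
The interval template is free. The zone template is triangular for $n = 2$ and
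rich for $n \geq 3$. The octagon template is rich for $n \geq 2$.

\begin{theorem}
\label{thm:trichotomy}
Let $T$ be a fixed template.
\begin{enumerate}[(i)]
\item If $T$ is free, then $\Safe(T, \Rset)$ is in P.
\item If $T$ is triangular, then $\Safe(T, \Rset)$ is polynomial-time Turing
equivalent to mean-payoff games.
\item If $T$ is rich, then $\Safe(T, \Rset)$ and $\Safe(T, \Zset)$ are
NP-complete.
\end{enumerate}
The lower bounds in \textup{(ii)} and \textup{(iii)} hold for programs that
consist of guards only.
\end{theorem}

\begin{corollary}
\label{cor:consequences}
The following hold over both $\Rset$ and $\Zset$, for programs that consist of
guards only.
\begin{enumerate}[(i)]
\item If $T$ is rich then, for some direction $s$, it is NP-hard to distinguish
the case $I^\star(v) = H_s(0)$ from the case $I^\star(v) = \Kset^n$.
\item Under the Exponential Time Hypothesis, $\Safe(T, \Kset)$ cannot be solved
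in time $2^{o(m)} L^{\bigO(1)}$ for programs with $m$ edges and bit size $L$,
when $T$ is the octagon template on two variables or the zone template on
three.
\item For every template with at least two members there are two linear forms
such that, if guards may also use these, deciding whether
$I^\star(v) = \emptyset$ is NP-complete. For intervals, the forms
$x_2 - x_1$ and $x_2 - 2x_1$ suffice.
\end{enumerate}
\end{corollary}

It is worth comparing these lower bounds with the cost of the concrete
semantics. A program made of guards never changes its variables. For fixed $n$,
the hyperplanes of its guards cut $\Rset^n$ into polynomially many regions, on
each of which every guard has a constant truth value. One graph search per
region therefore decides exactly which locations are reachable over $\Rset$.
Over $\Zset$ it is enough to discard the regions without integer points, which
takes polynomial time in fixed dimension \cite{Schrijver86}.

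\begin{figure}
\begin{align*}
& \kw{function} \; \texttt{best\_invariant}(\text{$T$-program}) \\
& \qquad A := \emptyset; \quad U := \{ v_0 \}; \\
& \qquad \kw{repeat} \\
& \qquad\qquad
  \{ \text{ Polynomial if $T$ is free; an energy game otherwise } \} \\
& \qquad\qquad w := \text{the least solution of } \Sigma(A); \\
& \qquad\qquad \{ \text{ Edges that have become enabled } \} \\
& \qquad\qquad A' := \emptyset; \\
& \qquad\qquad \kw{for\ each} \; \text{edge } e \notin A
    \text{ leaving some } v \in U \; \kw{do} \\
& \qquad\qquad\qquad \kw{if} \; e \text{ is a translation, or a guard }
    g(x) \leq c \text{ with } w[v, -g] + c \geq 0 \\
& \qquad\qquad\qquad\qquad \kw{then} \; A' := A' \cup \{ e \}; \\
& \qquad\qquad A := A \cup A'; \quad
    U := U \cup \{\, \text{targets of the edges in } A' \,\}; \\
& \qquad \kw{until} \; A' = \emptyset; \\
& \qquad \kw{return} \; (U, w);
\end{align*}
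\caption{Computing the best real invariant for a free or triangular template}
\label{fig:best-invariant}
\end{figure}

The upper bounds in parts (i) and (ii) of Theorem~\ref{thm:trichotomy} are
given by the pseudo-code in Figure~\ref{fig:best-invariant}, whose notation we
now explain. Rescale the members of $T$ so that each dependent triple sums to
zero, and let $S \defeq T \cup -T$. Split the guards so that each is a single
inequality $g(x) \leq c$ with $g \in S$, treating an empty conjunction as the
zero translation. Shapes are closed under such guards, so this does not change
$I^\star$ at the original locations. The system $\Sigma(A)$ has an unknown
$w[v, s] \in [-\infty, +\infty]$ for each $v \in U$ and $s \in S$. It requires
$w[v_0, s] = +\infty$ and, for each edge in $A$ from $v$ to $v'$,
\begin{align}
\label{rule:translation}
  w[v', s] &\geq w[v, s] + s(d),
    && \text{for } x' = x + d; \\
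\label{rule:guard}
  w[v', s] &\geq \min \bigl\{ w[v, s], \, c + w[v, s - g] \bigr\},
    && \text{for } g(x) \leq c.
\end{align}
Here $w[v, 0]$ stands for $0$, and $w[v, t]$ stands for $+\infty$ if
$t \notin S \cup \{0\}$.

\begin{lemma}
\label{lem:algorithm}
Let $T$ be free or triangular, let $\Kset = \Rset$, and let $(U, w)$ be the
result of the algorithm in Figure~\ref{fig:best-invariant}. Then
$I^\star(v) \neq \emptyset$ if and only if $v \in U$, and in that case
$w[v, s]$ is the supremum of $s$ on $I^\star(v)$.
\end{lemma}
\begin{proof}
Take two members of each dependent triple, and all the members of $T$ that are
in no such triple. These forms are independent, so we can use them as
coordinates. A shape is then a product of intervals, two-variable zones and a
linear space.

Let $P$ be a non-empty shape and let $h(s)$ be the supremum of $s$ on $P$,
with the same conventions for $h(0)$ and $h(t)$ as above. The set
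$P \cap H_g(c)$ is non-empty if and only if $h(-g) + c \geq 0$. In that case
the supremum of $s$ on it is $\min\{h(s), c + h(s-g)\}$. Indeed, only the
factor containing $g$ is affected. That factor is a system of potential
constraints on at most three nodes, and its suprema are shortest-path weights.
A simple path has at most two arcs, and a path that avoids the new arc $g$ has
weight at least $h(s)$.

Let $h[v, s]$ be the supremum of $s$ on $I^\star(v)$. We claim that, throughout
the algorithm, every edge in $A$ has a non-empty image on $I^\star$. If this
holds at the start of an iteration, then $I^\star$ is non-empty on $U$ and, by
the previous paragraph, $h$ satisfies $\Sigma(A)$. Hence $h \geq w$, and the
edges put in $A'$ have non-empty images too. This proves the claim, and shows
that $h \geq w$ on termination.

Conversely, on termination assign $\bigcap_s H_s(w[v,s])$ to each $v \in U$
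and $\emptyset$ to the other locations. This is an invariant: the edges in $A$
are respected by~\eqref{rule:translation} and~\eqref{rule:guard}, and all other
edges have an empty image. Thus $I^\star$ is empty outside $U$, and $h \leq w$.
\qed
\end{proof}

The lower bounds rely on three further lemmas. The idea is to store one bound
at each location, and to use joins both to erase unwanted constraints and to
bring two bounds together.

\begin{definition}
\label{def:link}
\summary{(Cell and link.)}
A \emph{cell} of direction $r$ is a location together with an edge to it from
$v_0$ guarded by $r(x) \leq 0$. A \emph{link} has an output cell of direction
$r$, a guard $G$, and one or two input cells.
\begin{enumerate}[(i)]
\item With one input, of direction $s_1$, the link is an edge from the input to
the output guarded by $G$.
\item With two inputs, their directions $s_1$ and $s_2$ must be adjacent.
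The link has a new location $v$, an edge from the first input to $v$ guarded by
$s_2(x) \leq 0$, an edge from the second input to $v$ guarded by
$s_1(x) \leq 0$, and an edge from $v$ to the output guarded by $G$.
\end{enumerate}
The \emph{function} of the link maps a tuple $a$ of input values
$a_i \in [0, +\infty]$ to
\[
  \Phi(a) \defeq \max \Bigl\{ 0, \;
    \sup \bigl\{\, r(x) \bigm| x \in \Rset^n, \;
      G(x), \; s_i(x) \leq a_i \text{ for each } i \,\bigr\} \Bigr\}.
\]
\end{definition}
The definition does not require $G$ to use only directions of $T$.

\begin{lemma}
\label{lem:link}
Consider a program made of cells and links, all of whose linear forms belong to
a fixed finite set.
\begin{enumerate}[(i)]
\item Suppose each cell is given a value in $[0, +\infty]$ so that, in each
link, the output value is at least $\Phi$ of the input values. Then some real
invariant assigns $H_r(a)$ to each cell of direction $r$ and value $a$.
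\item Every integer invariant assigns to a cell of direction $r$ a set $H_r(a)$
with $a \geq 0$.
\item There is an integer $N_0 \geq 1$, depending only on the set of forms,
with the following property. Suppose that the numbers $a_i \geq 0$ and the
constants in the guard of a link are multiples of $N_0$, and that $\Phi(a)$ is
finite. If an integer invariant contains $H_{s_i}(a_i)$ at each input, then it
contains $H_r(\Phi(a))$ at the output.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), assign $H_{s_1}(a_1) \cap H_{s_2}(a_2)$ to the new location of each
link with two inputs. As all values are non-negative, every edge is respected.
Part (ii) is Lemma~\ref{lem:cone} with $k = 1$.

For (iii), use Cramer's rule to choose $N_0$ so that every solvable system of
equations in the given forms, with right-hand sides in $N_0\Zset$, has an
integer solution. Let $I$ be the invariant. In a link with two inputs, $I(v)$
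contains $H_{s_1}(0) \cap H_{s_2}(0)$. By Lemma~\ref{lem:cone} and adjacency,
$I(v) = H_{s_1}(a'_1) \cap H_{s_2}(a'_2)$ for some $a'_1$, $a'_2$. It contains
integer points where $(s_1, s_2)$ takes the values $(a_1, 0)$ and $(0, a_2)$,
so that $a'_i \geq a_i$. Thus, for either kind of link, the source of the edge
guarded by $G$ contains all the integer points with $s_i(x) \leq a_i$ for each
$i$. If $\Phi(a) = 0$ there is nothing more to prove. Otherwise, a minimal
optimal face of the linear program defining $\Phi(a)$ is given by a system of
equations as above, and so contains an integer point. This point belongs to
the output cell, and we conclude by~(ii).
\qed
\end{proof}

We say that $T$ \emph{implements} a function \emph{on} $s$ if it is computed by
a composition of links whose guards use only directions of $T$, and whose
initial and final cells have direction $s$.

\begin{lemma}
\label{lem:operations}
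Let $s$ be a non-zero multiple of a member of a minimal dependent subset of
$T$. Then $T$ implements on $s$ the functions $\min\{a_1, a_2\}$ and
$\max\{0, a + c\}$, where $c$ is a constant in one of the guards. If $T$ is
rich, then $s$ can be chosen so that $T$ also implements on $s$ the function
$\gamma a$, for some rational $\gamma \geq 2$.
\end{lemma}
\begin{proof}
Suppose that directions $t$, $r$, $g_1, \ldots, g_k$, with $k \geq 1$, satisfy
\begin{equation}
\label{eq:transfer}
  r = \lambda t + g_1 + \cdots + g_k,
  \quad \lambda > 0,
  \quad \text{$t, g_1, \ldots, g_k$ independent.}
\end{equation}
The link from $t$ to $r$ with the guards $g_j(x) \leq 0$ has function
$\lambda a$; we call it a \emph{transfer} of \emph{gain} $\lambda$. Replacing
the first guard by $g_1(x) \leq c$ gives the function
$\max\{0, \lambda a + c\}$. Solving~\eqref{eq:transfer} for $t$ gives a reverse
transfer, from $r$ to $t$, of gain $1/\lambda$.

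We first find a direction $r$, adjacent to $s$, for which~\eqref{eq:transfer}
holds with $t = s$ and $\lambda = 1$. Scale the given minimal dependent set so
that $r_1 + \cdots + r_m = 0$ and $r_1 = s$. If the plane spanned by $r_1$ and
$r_2$ contains no third member of $T$, take
$r \defeq -r_2 = s + r_3 + \cdots + r_m$. Otherwise let $r$ be adjacent to $s$
in that plane. Some member of $T$ equals $\alpha s + \beta r$ with
$\alpha\beta \neq 0$, and adjacency forces $\alpha\beta < 0$. After multiplying
$r$ by a positive number, we obtain $r = s + g_1$ for a direction $g_1$.

A transfer from $s$ to $r$ with constant $c$, followed by the reverse transfer,
implements $\max\{0, a + c\}$. The link with inputs $s$ and $r$, output $r$ and
guards $g_j(x) \leq 0$ has function $\min\{a_1, a_2\}$. Indeed, the guards imply
$r(x) \leq s(x)$, and the value is attained where all the $g_j$ vanish and
$s(x) = \min\{a_1, a_2\}$. Composing this link with the two transfers
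implements the minimum on~$s$.

Now let $T$ be rich. Then either four members of $T$ lie in a plane, or some
minimal dependent set has at least four members. To see this, suppose that all
minimal dependent sets are triples, so that two of them intersect. If they
share two members, their union lies in a plane. If they are $\{t_1, t_2, e\}$
and $\{t_3, t_4, e\}$, then $\{t_1, t_2, t_3, t_4\}$ has rank at most three and
so contains a dependent triple, say $\{t_1, t_2, t_3\}$. In that case $t_1$,
$t_2$, $t_3$ and $e$ lie in a plane.

It is enough to implement multiplication by some factor greater than $1$, as
it can be repeated. Hence it is also enough to find a cycle of transfers whose
total gain is different from $1$, as the cycle can be reversed.

Suppose first that four members lie in a plane, and let $s$ and $r$ be adjacent
directions in it. As above, two other members give
$r = s + g = \lambda s + g'$ with $\lambda > 0$. As $g$ and $g'$ are not
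proportional, $\lambda \neq 1$. The two transfers between $s$ and $r$ form the
required cycle.

Secondly, suppose that $r_1 + \cdots + r_m = 0$ is a minimal dependency with
$m \geq 4$. For all $i \neq j$ it gives transfers of gain $1$ between $r_i$ and
$-r_j$. In each of the following three cases we take $s \defeq r_1$, after
renumbering.
\begin{enumerate}[(a)]
\item Two of the $r_i$ are adjacent, say $r_1$ and $r_2$. Copy the value from
$r_1$ to $r_2$ by way of $-r_3$. The link with inputs $r_1$ and $r_2$, output
$-r_3$ and guards $r_j(x) \leq 0$ for $j \geq 4$ has function $a_1 + a_2$.
A transfer back to $r_1$ completes the implementation of $2a$.
\item No two of the $r_i$ are adjacent, so that for all $i < j$ there is a
direction $e_{ij} = r_i + \beta_{ij} r_j$ with $\beta_{ij} > 0$; and some
$\beta_{ij}$, say $\beta_{12}$, is not $1$. Then
$-r_2 = (r_1 - e_{12})/\beta_{12}$ gives a second transfer from $r_1$ to
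$-r_2$, of gain $1/\beta_{12} \neq 1$.
\item As in (b), but $\beta_{ij} = 1$ for all $i < j$. Then
$e_{12} = 2r_1 - e_{13} + e_{23}$, and $r_1$, $e_{13}$, $e_{23}$ are
independent because $m \geq 4$. This is a transfer of gain $2$ from $r_1$ to
$e_{12}$, while $r_1 = e_{12} - r_2$ is a transfer back of gain $1$.
\qed
\end{enumerate}
\end{proof}

For octagons we can take $s = x_1$ and $r = x_1 + x_2$. Since
$r = s + x_2 = 2s + (x_2 - x_1)$, this gives $\gamma = 2$. For zones, case (a)
applies to $r_1 = x_1$, $r_2 = x_3 - x_2$, $r_3 = x_2 - x_1$ and $r_4 = -x_3$,
and again $\gamma = 2$.

\begin{lemma}
\label{lem:simulation}
Let $T$ be rich, with $s$ and $\gamma$ as in Lemma~\ref{lem:operations}.
There is an integer $N \geq 1$ such that every bound system can be translated,
in polynomial time, into a $T$-program made of guards, with a cell $v_y$ of
direction $s$ for each unknown $y$ and the following properties:
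\begin{enumerate}[(i)]
\item for every solution of the system, some real invariant has
$I(v_y) = H_s(Ny)$ for all $y$;
\item for every integer invariant $I$, the values
$\hat{y} \defeq \sup \{\, k \in \Nset \mid H_s(Nk) \subseteq I(v_y) \,\}$
form a rounded solution.
\end{enumerate}
The number of edges is linear in the number of unknowns and inequalities, and
$s$ takes every value in $N\Zset$ on $\Zset^n$. For additive systems the same
holds if $T$ is triangular.
\end{lemma}
\begin{proof}
For each inequality, connect the cells of its right-hand side to the cell of
its left-hand side by the links of Lemma~\ref{lem:operations}, using new
intermediate cells and the constant $Nc$ in place of $c$. Part (i) follows from
Lemma~\ref{lem:link}(i).

Only three compositions of links are used, and each has finitely many links,
with fixed rational gains. We can therefore choose a multiple $N$ of $N_0$ such
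that, whenever the inputs and the constant of a composition are multiples of
$N$, all its intermediate values are multiples of $N_0$. Consider the
inequality $y \geq \gamma y'$ and a natural number $k \leq \hat{y}'$. Applying
Lemma~\ref{lem:link}(iii) to one link after another gives
$H_s(\gamma Nk) \subseteq I(v_y)$, so that
$\hat{y} \geq \lfloor \gamma k \rfloor$. Taking the supremum over $k$ gives
$\hat{y} \geq \lfloor \gamma \hat{y}' \rfloor$. The same argument applies to
inequalities~\eqref{rule:shift} and~\eqref{rule:min}, whose results are
multiples of $N$ and need no rounding.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:trichotomy}]
Let $T$ be free or triangular. By Lemma~\ref{lem:algorithm}, the algorithm in
Figure~\ref{fig:best-invariant} decides $\Safe(T, \Rset)$. Each iteration but
the last adds an edge to $A$, so it remains to solve $\Sigma(A)$. Multiply its
constants by a common denominator, let $W$ be their largest absolute value, and
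let $V$ be the set of locations. Each location in $U$ is reached from $v_0$ by
fewer than $|V|$ edges of $A$. Hence, in every solution, all the unknowns and
all the terms of~\eqref{rule:translation} and~\eqref{rule:guard} are at least
$-|V|W$. Adding $|V|W$ to them, and naming the terms by new unknowns, turns
$\Sigma(A)$ into an additive bound system, to which (F1) applies. If $T$ is
free then $s - g \notin S$ for all $s, g \in S$, so the second argument of each
minimum is a constant and (F2) applies. For rich $T$, membership in NP is
Lemma~\ref{lem:np}(i).

For the lower bounds, take a bound system with an unknown $u$ and an integer
$M$. Translate it by Lemma~\ref{lem:simulation}, and add a location $v$ with an
edge from $v_u$ to $v$ guarded by $s(x) \geq N(M+1)$. If the system has a
solution with $u \leq M$, then some real invariant, and hence some integer
invariant, is empty at $v$. Conversely, if an invariant over either $\Rset$ or
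$\Zset$ is empty at $v$, then so is an integer invariant, and this yields a
rounded solution with $u \leq M$. For triangular $T$ we apply this to additive
systems, whose rounded solutions are solutions, and use (F1). For rich $T$ we
apply it to the system of Theorem~\ref{thm:one-scaling}, obtaining
$I^\star(v) = \emptyset$ if and only if $\varphi$ is satisfiable.
\qed
\end{delayedproof}

\begin{delayedproof}[of Corollary~\ref{cor:consequences}]
For (i), extend the system of Theorem~\ref{thm:one-scaling} with an unknown
$u'$ and the inequalities $u' \geq u - M$ and $u' \geq \gamma u'$.
If $\varphi$ is satisfiable there is a solution with $u' = 0$. Otherwise every
rounded solution has $u' \geq 1$ and $u' \geq 2u'$, so that $u' = +\infty$.
Now apply Lemma~\ref{lem:simulation} and take $v \defeq v_{u'}$.

For (ii), we have $\gamma = 2$, so the number of edges is linear in the number
of clauses of a 3-CNF formula $\varphi$. The claim follows from the
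sparsification lemma \cite{ImpagliazzoPZ01}.

For (iii), take any two adjacent directions $s$ and $r$, and allow guards on
$r - s$ and $r - 2s$. These give transfers of gains $1$ and $2$ and the link
for the minimum, exactly as in Lemma~\ref{lem:operations}. As
Lemma~\ref{lem:link} does not restrict the guards to directions of $T$, the
reduction is unchanged. Membership in NP is Lemma~\ref{lem:np}(i).
\qed
\end{delayedproof}

\section{Integer Octagonal Loops}
\label{sec:loops}

The programs of the previous section have many joins, and their hardness does
not depend on integrality. We now consider programs with a single join, where
the situation is different.

\begin{definition}
\label{def:simple-loop}
\summary{(Simple loop.)}
A \emph{simple loop} is a program with two locations $v_0$ and $v$ and two
edges. The first, from $v_0$ to $v$, is a guard describing a shape $X_0$.
The second, from $v$ to itself, is labeled by a conjunction $R(x, x')$ of
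linear inequalities.
\end{definition}

\begin{theorem}
\label{thm:loops}
Let the number of variables be part of the input.
\begin{enumerate}[(i)]
\item Over $\Rset$, the best invariant of a simple loop is computable in
polynomial time, even if the template is also part of the input.
\item Over $\Zset$, it is NP-complete to decide whether a given form
$x_i + x_j$ is bounded above on $I^\star(v)$ for an octagonal simple loop, even
if all its constants are $0$ or $1$.
\end{enumerate}
\end{theorem}

Thus the rounding in Theorem~\ref{thm:tight-closure}, which is a negligible
part of the cost of one closure, is by itself enough to make the fixpoint
intractable. The proof of part (ii) uses the following lemma.

\begin{lemma}
\label{lem:loop-simulation}
Consider unknowns $a_1, \ldots, a_m \in \Nset \cup \{+\infty\}$ and, for each
$i$, exactly one inequality of one of the forms
\[
  a_i \geq a_j + c \quad (c \in \{0, 1\}), \qquad
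  a_i \geq a_j + a_k, \qquad
  a_i \geq \lfloor a_j/2 \rfloor.
\]
One can construct in polynomial time an octagonal simple loop, with constants
$0$ and $1$ and with variables including $p_1, q_1, \ldots, p_m, q_m$, such
that over $\Zset$ the supremum of $p_i + q_i$ on $I^\star(v)$ is the value of
$a_i$ in the least solution.
\end{lemma}
\begin{proof}
By introducing copies of unknowns, we may assume that an unknown occurring on
the right-hand side of an inequality of the second or third form has no other
occurrence on a right-hand side. Let $X_0$ be given by $p_i + q_i \leq 0$ for
all $i$. Let $R$ be the conjunction, over all $i$, of the following constraints:
\begin{align*}
  & p'_i \leq p_j + c, \quad q'_i \leq q_j,
    && \text{for } a_i \geq a_j + c; \\
  & p'_i \leq p_j, \quad q'_i \leq q_k, \quad q_j + p_k \geq 0,
    && \text{for } a_i \geq a_j + a_k; \\
  & p'_i \leq p_j, \quad q'_i \leq 0, \quad p_j \leq q_j,
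    && \text{for } a_i \geq \lfloor a_j/2 \rfloor.
\end{align*}
An octagonal form has at most two variables. By Lemma~\ref{lem:cone}, the
integer shapes containing $X_0$ are therefore exactly the sets
$X(a) \defeq \bigcap_i H_{p_i + q_i}(a_i)$ with
$a \in (\Nset \cup \{+\infty\})^m$. It is enough to show that the supremum of
$p'_i + q'_i$ on the image of $X(a)$ is the right-hand side of the $i$-th
inequality.

That it is at most this value is clear for the first form. For the second,
\[
  p'_i + q'_i \leq (p_j + q_j) + (p_k + q_k) - (q_j + p_k) \leq a_j + a_k.
\]
For the third, $2p_j \leq p_j + q_j \leq a_j$ and $p_j$ is an integer.
To attain the value, take respectively $p_j = a_j$; or $p_j = a_j$ and
$q_k = a_k$; or $p_j = q_j = \lfloor a_j/2 \rfloor$. Infinite values are
replaced here by arbitrarily large integers. Set the other unprimed variables
to $0$, and each primed variable to its only upper bound. By the assumption on
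occurrences, all the constraints of $R$ hold.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:loops}]
We start with (ii). Membership in NP is Lemma~\ref{lem:np}(ii). Let $\varphi$
be a formula in conjunctive normal form with $k$ variables. We build an acyclic
circuit with input $u \in \Nset$ from the three operations of
Lemma~\ref{lem:loop-simulation}. For $0 \leq i < k$ let
\[
  h_0 \defeq u, \qquad
  h_{i+1} \defeq \lfloor h_i/2 \rfloor, \qquad
  g_i \defeq \lfloor (h_i + 1)/2 \rfloor.
\]
Then $h_i = g_i + h_{i+1}$, and $b_i \defeq g_i - h_{i+1}$ is the $i$-th binary
digit of $u$. Hence $u = g_0 + \cdots + g_i + h_{i+1}$, and the circuit can
compute both
\[
  u + b_i = \sum_{j < i} g_j + 2g_i
  \quad\text{and}\quad
  u + (1 - b_i) = \sum_{j < i} g_j + 2h_{i+1} + 1.
\]
For $b, b' \in \{0, 1\}$ we also have
\begin{align*}
  \bigl\lfloor \bigl( (u + b) + (u + b') \bigr)/2 \bigr\rfloor
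    &= u + (b \wedge b'), \\
  \bigl\lfloor \bigl( (u + b) + (u + b') + 1 \bigr)/2 \bigr\rfloor
    &= u + (b \vee b').
\end{align*}
Writing $\neg\varphi$ as a disjunction of conjunctions of literals, we obtain a
circuit of polynomial size whose output $f(u)$ is $u$ if
$b_0, \ldots, b_{k-1}$ satisfy $\varphi$, and $u + 1$ otherwise.
Take one unknown and one inequality for each gate, and require $u$ to be at
least the output unknown. A satisfying assignment, read as a binary number,
gives a finite solution. Conversely, in a solution with $u$ finite,
monotonicity gives $u \geq f(u)$, so that the digits of $u$ satisfy $\varphi$.
Part (ii) now follows from Lemma~\ref{lem:loop-simulation}.

For (i) we specialize the strategy iteration of \cite{GawlitzaS07b}, giving the
details for completeness. If $X_0$ has an empty image under $R$, then
$I^\star(v) = X_0$. Otherwise let $S$ be the set of the forms in $T \cup -T$
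that are bounded above on $X_0$, and let $b$ be the vector of their maxima on
$X_0$. The shapes containing $X_0$ are the sets
$P(w) \defeq \bigcap_{s \in S} H_s(w_s)$ with $w \geq b$. For $w \geq b$ let
\[
  F_s(w) \defeq \sup \bigl\{\, s(x') \bigm| x \in P(w), \; R(x, x') \,\bigr\}
    \in \Rset \cup \{+\infty\}.
\]
Each $F_s$ is monotone, and is concave on finite vectors. We have
$I^\star(v) = P(w^\star)$, where $w^\star$ is the least $w \geq b$ such that
$F(w) \leq w$.

For $A \subseteq S$, call a finite vector $w \geq b$ \emph{$A$-supported} if
$w_s \leq F_s(w)$ for $s \in A$ and $w_s = b_s$ for $s \notin A$. These vectors
are closed under componentwise maximum. They form the projection of a
polyhedron of polynomial size, which has one copy of $(x, x')$ for each
$s \in A$. Provided that there is one, their supremum $w^A$ can therefore be
computed by linear programming. Its finite components are attained
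simultaneously, so every point of $P(w^A)$ lies in $P(w)$ for some
$A$-supported $w$.

The algorithm starts with $A = \emptyset$ and, as long as some $s \notin A$ has
$F_s(w^A) > b_s$, adds such an $s$ to $A$. When $s$ is added there is an
$A$-supported $w'$ with $F_s(w') > b_s = w'_s$, and $w'$ is also supported for
the enlarged set. On termination $F(w^A) \leq w^A$. This holds outside $A$ by
the stopping condition; if it failed at some $s \in A$, we could raise
component $s$ of an $A$-supported vector above $w^A_s$. Hence
$w^\star \leq w^A$.

For the reverse inequality we show that, at every stage, there is a finite
vector $\ell$ with
\begin{equation}
\label{eq:strict-point}
  b \leq \ell \leq w^\star
  \quad\text{and}\quad
  F_s(\ell) > \ell_s \text{ for all } s \in A.
\end{equation}
This implies $w \leq w^\star$ for every $A$-supported $w$. For otherwise, let
$\lambda \in [0, 1)$ be the largest number such that
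$z \defeq (1 - \lambda)\ell + \lambda w \leq w^\star$. Then
$z_s = w^\star_s < w_s$ for some $s$, which must belong to $A$, and we obtain
the contradiction
\[
  w^\star_s \geq F_s(z) \geq (1 - \lambda) F_s(\ell) + \lambda F_s(w) > z_s.
\]
Initially $\ell = b$ satisfies~\eqref{eq:strict-point}. When a form is added to
$A$, the vector $w'$ above is at most $w^\star$ by what we have just shown.
By concavity, $\varepsilon\ell + (1 - \varepsilon)w'$
satisfies~\eqref{eq:strict-point} for the enlarged set if $\varepsilon > 0$ is
small enough. Therefore $w^A = w^\star$ on termination, which occurs after at
most $|S|$ additions.
\qed
\end{delayedproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined, for every fixed template, the complexity of proving
unreachability by a template invariant in real-valued programs made of template
guards and translations. The problem reduces to mean-payoff games for products
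of intervals and two-variable zones, so that the algorithm announced in
\cite{OpenAI26} solves it in quasi-polynomial time. For every other template it
is NP-complete, over the integers as well as the reals. Hence, unless
$\mathrm{P} = \mathrm{NP}$, any analyzer that computes inductive octagonal
invariants in polynomial time must sometimes return no bound at all where the
best bound is $0$, even on programs with two variables. We have also shown that,
with an unrestricted number of variables, integrality alone makes the analysis
of a single octagonal loop NP-complete.

Two questions are left open. First, our upper bounds for free and triangular
templates are proved over the reals only; over the integers, rounding can
couple the factors of a product, and a complete classification would have to
account for this. Second, the lower bound for rich templates uses constants in
binary, whereas the one for integer loops uses many variables. It would be
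interesting to know the complexity of optimal integer octagonal analysis when
both the constants and the number of variables are bounded.

\end{document}
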